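\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\prob}[1]{\Pr\left(#1\right)}

\begin{document}

\title{Asymptotic Optimality of Randomly Centered Uncertainty Sets in High-Dimensional Smooth Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider uncertainty sets formed as unions of norm balls in $\R^d$, and ask how much is lost by drawing their centers at random. We prove that if the modulus of smoothness $\rho$ of the norm satisfies $d\rho(1/d)\to0$ as $d\to\infty$, then no arrangement of equal balls of density $t$ covers more than a fraction $1-e^{-t}+o(1)$ of space. Independent random centers attain this fraction. The result applies to every family of norms with a common modulus of uniform smoothness. For $p$-norms with $1\le p\le\infty$, we show that the conclusion holds if and only if $p=o(d)$. For the norms where it holds, and for any probability density, a convex program describes the optimal tradeoff between the number of balls, the volume of their union, and the mass they capture. The description holds in the limit of many small balls, up to an error in mass that vanishes with the dimension, and it is attained by a data-driven estimator. The proof rests on the displacement convexity of entropy. The dimension it requires for a given accuracy is very large.
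\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\rv u$ be an $\R^d$-valued random vector, and let $x$ be a decision variable. A standard way to enforce the chance constraint $\prob{G(x,\rv u)\le0}\ge\alpha$ is to impose the robust constraint
\begin{equation}\label{eq:robust}
G(x,u)\le0\quad\forall u\in\U,
\end{equation}
where the uncertainty set $\U$ has probability mass at least $\alpha$ \cite{bental}. Alexeenko and Bitar \cite{ab} propose sets of the form
\begin{equation}\label{eq:union}
\U=\bigcup_{k=1}^m\,(c_k+rB),
\end{equation}
where $B$ is the unit ball of a $p$-norm, the centers $c_k$ are sampled at random, and the radius $r$ is calibrated on independent data. Each ball contributes one robust constraint. For bi-affine $G$, that constraint is tightened by $r$ times the dual norm of $x$. Thus $m$ governs the size of the resulting program, and $r$ contributes directly to its conservatism.

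The guarantees in \cite{ab} concern the mass of $\U$. The effect of $m$ on the volume of $\U$ is left open there. Behind that question lies a more basic one. Randomly centered balls overlap and leave gaps. Could a carefully designed set of centers capture the same mass with fewer balls?

For cubes the answer is yes, because cubes tile space. For other balls, the question is a classical one even if $\rv u$ is uniform on a large region. Suppose that the total volume of the balls is $t$ times the volume of the region. Random centers then cover a fraction $1-e^{-t}$ of it, while counting volumes only limits an arbitrary design to $\min\{1,t\}$. Erd\H{o}s, Few, and Rogers \cite{efr} showed that Euclidean balls with $t=1$ cover at most about $0.92$ of a space of large dimension, to be compared with $1-1/e\approx0.63$.

\subsection{Contribution and Related Work}

We close this gap for every sequence of norms that is smooth at the scale $1/d$, in the sense that $d\rho(1/d)\to0$ as $d\to\infty$. For such norms, the largest fraction that can be covered tends to $1-e^{-t}$. The class contains the Euclidean norm, the Schatten $p$-norms, and all subspaces and quotients of $L_p$, for fixed $1<p<\infty$. Our main theorem holds under a weaker condition, which we call flatness, and which the $1$-norm also satisfies. It allows the balls to have different shapes, provided that they are flat relative to a common reference norm. For the $p$-norms used in \cite{ab}, we obtain a complete answer: random centers are asymptotically optimal exactly when $p/d\to0$.

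As a consequence, we characterize the best combinations of number, volume, and mass available to sets of the form \eqref{eq:union} in flat norms, and give an estimator that attains them. This characterization concerns the limit of many small balls, and is accurate up to a vanishing additive error in the mass. It does not address the case of a few large balls.

The closest earlier result known to us is due to Hoehner and Kur \cite{hk}. They ask whether random partial coverings of the sphere are asymptotically optimal. They prove that this is so for $m\to\infty$ congruent caps of total measure one, provided that the caps come in antipodal pairs and $\ln m=o(\sqrt d)$. Their argument passes to Gaussian space and applies \v{S}id\'ak's inequality. It uses rotational symmetry, and does not reach the regime of small caps that corresponds to $\R^d$. Our argument uses no Gaussian approximation.

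The related problem of covering all of space has a long history \cite{rogers,cfr,bukh}. Unions of randomly centered balls also arise in support estimation \cite{dw}, and random centers give Zador's upper bound in quantization \cite{zador}. Unions of ellipsoids are used as uncertainty sets in \cite{ch}. Methods for learning minimum-volume sets \cite{sn,gao} compete with the best member of a given class, whereas we are concerned with how good that best member can be.

The proof borrows three ideas. Comparing the view from the boundary of a ball with the view from a typical point is in the spirit of Chen's method for Poisson approximation \cite{chen}. Adjoining a conditionally independent copy of a random variable is a familiar device in information theory \cite{zy}. The displacement convexity of entropy is due to McCann \cite{mccann}, and we use its extension to normed spaces \cite{ohta,villani}.

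\subsection{Organization}

Section \ref{sec:estimation} describes the randomly centered sets and the norms to which our results apply. Section \ref{sec:guarantees} contains the main theorem, its proof, and its consequences. Section \ref{sec:examples} works through two examples, and Section \ref{sec:conclusion} lists open questions.

\subsection{Notation}

Random variables are set in boldface. We write $\vol$ for Lebesgue measure, and $D(\rv\xi\,\|\,\pi)$ for the relative entropy of the law of $\rv\xi$ with respect to $\pi$. Let $\|\cdot\|$ be a norm with unit ball $B$. Its \emph{cone measure} is the law of $\rv v/\|\rv v\|$ for $\rv v$ uniform on $B$. Its \emph{modulus of smoothness} is
\[
\rho(h):=\sup\left\{\tfrac12\|x+hy\|+\tfrac12\|x-hy\|-1 \;\middle|\; \|x\|=\|y\|=1\right\}.
\]
For a probability density $f$, we let $\omega_f(h):=\sup_{\|z\|\le h}\int|f(y+z)-f(y)|\,dy$. This quantity tends to zero with $h$.

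\section{Uncertainty Set Estimation}\label{sec:estimation}

In Sec.~\ref{sec:random}, we compute what random centers achieve. In Sec.~\ref{sec:flat}, we introduce the condition under which no other choice of centers will turn out to do appreciably better. We then show that some such condition is needed.

\subsection{Estimation via Random Centers}\label{sec:random}

Suppose that $\rv u$ has a density $f$. We call $m\vol(rB)$ the \emph{budget} of the set \eqref{eq:union}. At a given radius, it is proportional to the number of robust constraints. We allow the centers to be drawn from any density.

\begin{prop}\label{prop:random}
Fix a norm on $\R^d$ and a function $w\ge0$ with $0<\int w<\infty$. Let $\rv{\U}_m$ be given by \eqref{eq:union}, with i.i.d.\ centers of density $w/\int w$ and radius $r_m$ defined by $m\vol(r_mB)=\int w$. As $m\to\infty$,
\[
\vol(\rv{\U}_m)\to\int(1-e^{-w})\qquad\text{and}\qquad\int_{\rv{\U}_m}f\to\int f\,(1-e^{-w})
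\]
in probability.
\end{prop}

\begin{proof}
Let $w_m(z)$ be the average of $w$ over $z+r_mB$, so that $w_m\to w$ almost everywhere and in $L^1$. The probability that $z\in\rv{\U}_m$ equals $1-(1-w_m(z)/m)^m$, which is at most $w_m(z)$. It therefore converges to $1-e^{-w}$ in $L^1$. For a bounded function $\chi$, moving one center changes $\int_{\rv{\U}_m}\chi$ by $O(1/m)$. By the Efron--Stein inequality, this integral has variance $O(1/m)$. Now take $\chi=1$ and $\chi=\min\{f,j\}$, and let $j\to\infty$.
\end{proof}

The estimator of \cite{ab} corresponds to taking $w$ proportional to $f$. Optimizing over $w$ leads to the following benchmark.

\begin{defn}[Random-center volume]
For a target mass $\alpha$ and a budget $V>0$, let
\begin{equation}\label{eq:phi}
\Phi_f(\alpha,V):=\inf\left\{\int(1-e^{-w})\;\middle|\; w\ge0,\ \int w\le V,\ \int f\,(1-e^{-w})\ge\alpha\right\},
\end{equation}
with $\inf\emptyset=\infty$.
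\end{defn}

Problem \eqref{eq:phi} is convex in the variable $1-e^{-w}$. For constants $f_0\ge0$ and $f_1>0$, the function
\begin{equation}\label{eq:water}
w=\ln\max\{1,(f-f_0)/f_1\}
\end{equation}
maximizes $(f-f_0)(1-e^{-w})-f_1w$ pointwise. If $f_0>0$, it therefore solves \eqref{eq:phi} at its own mass and budget. If $f_0=0$, it has the least budget for its mass, and coincides with Koopman's allocation of search effort \cite{koopman}.

\subsection{Norms with Flat Level Sets}\label{sec:flat}

Dilating a ball by the factor $e^{1/d}$ multiplies its volume by $e$. Displacements of size $1/d$ are therefore the ones that matter. We require the norm to be nearly linear over such displacements, at most points of its unit sphere.

\begin{defn}[Flatness]\label{def:flat}
Let $L,\kappa\ge1$, and let $N$ be a norm on $\R^d$. A norm $\|\cdot\|$ is \emph{$(L,\kappa)$-flat relative to $N$} if $d\ge L$, $\|\cdot\|\le N$, and there is a Borel subset $\Theta$ of its unit sphere, of cone measure at least $1-1/L$, with the following property. Each $\theta\in\Theta$ satisfies $N(\theta)\le\kappa$, and has a linear functional $J_\theta$ such that
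\begin{equation}\label{eq:flat}
\bigl|\,d\ln\|\theta+v/d\|-J_\theta(v)\bigr|\le1/L\qquad\text{whenever }N(v)\le L.
\end{equation}
A sequence of norms is \emph{asymptotically flat} if, for every $L$, all but finitely many of its members are $(L,2)$-flat relative to some norm.
\end{defn}

\begin{prop}\label{prop:flat}
A sequence of norms in dimensions $d\to\infty$ is asymptotically flat in each of the following cases:
(i) $d\rho(1/d)\to0$;
(ii) the norms are $p$-norms with $p=p(d)\ge1$ and $p/d\to0$.
\end{prop}

\begin{proof}
(i) Take $N=\|\cdot\|$, let $\Theta$ be the whole sphere, and let $J_\theta$ be a functional of norm one with $J_\theta(\theta)=1$. Since $\|\theta-y\|\ge1-J_\theta(y)$, we have
\[
0\le\|\theta+y\|-1-J_\theta(y)\le2\rho(\|y\|).
\]
For $d\ge2L$, the left side of \eqref{eq:flat} is thus at most $2d\rho(L/d)+L^2/d$. There is an absolute constant $C$ such that $\rho(Lh)\le CL^2\rho(h)$ for all $h>0$ and $L\ge1$ \cite[Prop.~1.e.5]{lt}. Hence this bound tends to zero.

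(ii) For $p\ge2$, we have $\rho(h)\le(p-1)h^2/2$ \cite{bcl}, so (i) applies. For $1\le p\le2$, take $N=d^{1/p-1/2}\|\cdot\|_2$, which dominates $\|\cdot\|_p$. The cone measure is the law of $\rv z/\|\rv z\|_p$, where the coordinates $\rv z_i$ are i.i.d.\ with density proportional to $e^{-|z|^p/p}$ \cite{sz}. This density and its fourth moment are bounded uniformly in $p$. Moreover $\E|\rv z_i|^p=1$, and $\E\rv z_i^2\le2(\E|\rv z_i|)^2\le2$ by log-concavity.

Write $x=d^{1/p}\theta$. Let $\Theta$ consist of the unit vectors for which $N(\theta)\le2$ and at most $d^{7/8}$ coordinates satisfy $|x_i|<d^{-1/4}$. By the inequalities of Chebyshev and Markov, the cone measure of $\Theta$ tends to one, uniformly in $p$.

Fix $\theta\in\Theta$ and $N(v)\le L$. Put $h=d^{1/p-1}v$, so that $\|h\|_2\le L/\sqrt d$ and $d\|\theta+v/d\|_p^p=\sum_i|x_i+h_i|^p$. Expand each term to first order in $h_i$. For large $d$, the remainder is at most $2d^{1/4}h_i^2$ if $|x_i|\ge d^{-1/4}$, and at most $4|h_i|$ otherwise. The remainders sum to at most $2L^2d^{-3/4}+4Ld^{-1/16}$. Hence
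\[
d\|\theta+v/d\|_p^p=d+pJ_\theta(v)+o(1),
\]
where $J_\theta$ is a functional of norm one and $|J_\theta(v)|\le L$. Taking logarithms gives \eqref{eq:flat} for large $d$.
\end{proof}

Condition (i) holds whenever the moduli of smoothness share an upper bound $\rho_0$ with $\rho_0(h)/h\to0$ as $h\to0$. For fixed $1<p<\infty$, this is the case for Schatten $p$-norms and for subspaces and quotients of $L_p$ \cite{lt,bcl}.

\subsection{Comparison to Packings}\label{sec:packing}

The \emph{density} of a periodic arrangement of translates of $B$ is $\vol(B)$ times the number of centers per unit volume. Let $\vartheta(t)$ be the supremum of the fraction of $\R^d$ covered by periodic arrangements of density at most $t$. Placing $m$ independent centers on a large torus shows that
\begin{equation}\label{eq:lower}
\vartheta(t)\ge1-e^{-t},
\end{equation}
because $(1-t/m)^m\le e^{-t}$. One can do better when $B$ is close to a cube.

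\begin{prop}\label{prop:packing}
Let $j$ be a positive integer, $t>0$, and $k:=\lceil te^jj!\rceil$. Every $p$-norm with $d/p\le j$ satisfies
\[
\vartheta(t)\ge1-(1-t/k)^k>1-e^{-t}.
\]
\end{prop}

\begin{proof}
The unit ball occupies a fraction $\Gamma(1+1/p)^d/\Gamma(1+d/p)$ of the cube $[-1,1]^d$. Since $\ln\Gamma(1+x)\ge-x$ for $x\ge0$, this fraction is at least $e^{-j}/j!\ge t/k$. A suitably dilated cubic lattice therefore gives a packing of density $t/k$. The union of $k$ independent uniform translates of this packing leaves an expected fraction $(1-t/k)^k$ uncovered.
\end{proof}

\section{Optimality Guarantees}\label{sec:guarantees}

We now bound the volume covered by an arbitrary finite collection of balls. Each ball may have its own norm, subject to the following assumption.

\begin{ass}\label{ass:flat}
The sets $B_1,\dots,B_m\subset\R^d$ are the unit balls of norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(m)}$ that are all $(L,\kappa)$-flat relative to the same norm $N$.
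\end{ass}

For fixed $L$ and $\kappa\ge2$ and large $d$, the proof of Proposition \ref{prop:flat} shows that Assumption \ref{ass:flat} admits arbitrarily rotated ellipsoids with semi-axes in $[1,\kappa]$. It likewise admits arbitrarily rotated copies of the $1$-norm ball.

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ and $\kappa\ge1$, there is a constant $L=L(\varepsilon,\kappa)$ with the following property. Let Assumption \ref{ass:flat} hold, and let $c_1,\dots,c_m\in\R^d$ be arbitrary. Let $Q$ be a measurable set of finite volume that contains $c_k+(1+L/d)B_k$ for every $k$, and put $t:=\sum_k\vol(B_k)/\vol(Q)$. Then
\begin{equation}\label{eq:main}
\vol\Bigl(\bigcup_{k=1}^m(c_k+B_k)\Bigr)\le(1-e^{-t}+\varepsilon)\vol(Q).
\end{equation}
\end{thm}

The constant $L$ depends on neither $m$ nor $d$. The proof yields a value that is triply exponential in a power of $1/\varepsilon$, and we have not tried to improve it.

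The argument grows the balls gradually. The main task is to show that a thin shell around a ball is no more likely to be uncovered than a point much farther out. Flatness makes the uncovered region nearly convex over short distances. We move an uncovered point of a shell outward along the radius of its own ball, and then inward along the radius of a randomly redrawn ball. The new point is again uncovered, and is much farther from the first ball. For a suitable length of this excursion, its cost in entropy per unit length is small. Displacement convexity then shortens the excursion to one whose total cost is small.

\begin{proof}
Put $T:=\ln(1/\varepsilon)$. We may assume that $\varepsilon\le t\le T$, as \eqref{eq:main} is otherwise trivial.

\smallskip
\emph{Step 1: Constants and coordinates.}
The following constants are chosen in order, and depend only on $\varepsilon$ and $\kappa$.

Choose $S\ge2$ with $Te^{1-S}\le\varepsilon/4$. Choose $0<\tau\le\varepsilon e^{-S}/4$ such that $(e^S-e)/\tau$ is an integer. Let $\delta:=\varepsilon/(12(1+T))$ and $\sigma:=16\kappa$, and choose a positive integer $j_0$ with $\sigma^{j_0}\ge S$. Set
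\[
n:=\lceil(j_0+2)/\delta\rceil,\qquad R:=\sigma^n,\qquad \eta:=\delta e^{-S-2R}/4.
\]
Define $\phi(s):=e^{-s}\psi(s)$, where
\[
\psi(s):=\frac1{s\ln R}\ \text{ on }[1,R],\qquad \psi(s):=\frac{2R-s}{R^2\ln R}\ \text{ on }[R,2R],
\]
and $\psi:=0$ elsewhere. On $[1,\infty)$, the function $\phi$ is convex, nonincreasing, and $1$-Lipschitz. The integral of $\psi$ over each \emph{window} $[\sigma^j,\sigma^{j+1})$, $0\le j<n$, equals $1/n$. Its total integral is at most $1+\delta$. Let $C_0:=1+\ln(1/\delta)/\phi(S)$.

Choose $\zeta\in(0,1/2)$ so small that, for every random variable $\rv\xi$, probability measure $\pi$, measurable set $E$, and $q\in[\delta,1]$,
\begin{equation}\label{eq:fano}
\prob{\rv\xi\in E}\ge1-\zeta\ \text{ and }\ D(\rv\xi\,\|\,\pi)\le\ln(1/q)+\zeta\quad\Longrightarrow\quad\pi(E)\ge q-\delta.
\end{equation}
This is possible because the first condition implies $D(\rv\xi\,\|\,\pi)\ge(1-\zeta)\ln(1/\pi(E))-H(\zeta)$, where $H$ is the binary entropy. Let $I:=\lceil8\kappa R/\zeta\rceil$. Let $\ell_0\ge R$ be a large constant, to be specified in Step 4, and put $\ell_{i+1}:=\ell_i^2$. Finally, set
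\[
M:=500\kappa^2\ell_I/\sqrt\zeta,\qquad L:=\max\{M^2,\ 2/\eta,\ C_0e^M/(\delta\tau)\}.
\]
In particular, $d\ge M^2$ and $e^{M/d}\le1.01$.

Flatness is preserved when all of the norms, including $N$, are multiplied by one constant. After renaming, we may therefore suppose that the balls in the theorem are $c_k+e^{S/d}B_k$. Define the \emph{levels}
\[
a_k(y):=d\ln\|y-c_k\|_{(k)},\qquad a_*(y):=\min_ka_k(y).
\]
The union of the balls is $\{a_*\le S\}$, and $Q\supset\{a_*\le M\}$. The triangle inequality gives
\begin{equation}\label{eq:lip}
a_k(y')\le\max\{a_k(y),0\}+d\,N(y'-y).
\end{equation}
Let $\mu$ be Lebesgue measure divided by $\sum_k\vol(B_k)$, so that $\mu(Q)=e^S/t\le e^S/\varepsilon$. Pairs $(y,k)$ and triples $(y,k',k)$ are measured by the product of $\mu$ with counting measure. We denote this product by $|\cdot|$, and densities below refer to it.

A \emph{ray} is a pair $\xi=(k,\theta)$ with $\|\theta\|_{(k)}=1$. Its point at level $s$ is $y_\xi(s):=c_k+e^{s/d}\theta$. Each pair $(y,k)$ with $y\ne c_k$ determines a ray. Let $\pi$ be the law of a ray whose label $k$ has probability proportional to $\vol(B_k)$, and whose direction follows the cone measure of $B_k$. In polar coordinates, for every $\chi\ge0$,
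\begin{equation}\label{eq:polar}
\sum_k\int\chi(y,k)\,d\mu(y)=\int_\R e^s\int\chi(y_\xi(s),k)\,d\pi(\xi)\,ds.
\end{equation}
In particular, $\sum_k\mu\{a_k\le s\}=e^s$. Let $\Theta_k$ be the set of directions that Definition \ref{def:flat} provides for $B_k$. If $\theta\in\Theta_k$, then
\begin{equation}\label{eq:speed}
d\,N\bigl(y_\xi(s)-y_\xi(s')\bigr)\le2\kappa|s-s'|\qquad\text{for all }s,s'\le M.
\end{equation}

\smallskip
\emph{Step 2: Reduction to a single shell.}
Let $\Lambda(y):=\sum_k\phi(a_k(y))$. This function vanishes outside $Q$, and $\int\Lambda\,d\mu\le1+\delta$ by \eqref{eq:polar}. Consider levels $1\le s<s'\le S$ with $e^{s'}-e^s=\tau$, and a constant $\beta\in[1,e^S]$. Put
\[
\Sigma:=\{(y,k)\mid s<a_k(y)\le s'\},\qquad F:=\one\{a_*>s\}\,e^{-\beta\Lambda},
\]
and note that $|\Sigma|=\tau$. Steps 3--6 will show that
\begin{equation}\label{eq:shell}
\frac1\tau\int_\Sigma F\le\int\Lambda F\,d\mu+5\delta.
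\end{equation}

We first deduce the theorem from \eqref{eq:shell}. For $0\le i\le(e^S-e)/\tau$, define
\[
s_i:=\ln(e+i\tau),\qquad\beta_i:=e^S-e^{s_i}+1,\qquad W_i:=\int_Q\one\{a_*>s_i\}\,e^{-\beta_i\Lambda}\,d\mu.
\]
Apply \eqref{eq:shell} with $(s,s',\beta)=(s_i,s_{i+1},\beta_{i+1})$. The union bound gives
\[
W_{i+1}\ge\int_QF\,d\mu-\int_\Sigma F\ge\int_Q(1-\tau\Lambda)F\,d\mu-5\tau\delta.
\]
Since $\Lambda^2F\le\Lambda^2e^{-\Lambda}\le1$, we also have
\[
W_i=\int_Qe^{-\tau\Lambda}F\,d\mu\le\int_Q(1-\tau\Lambda)F\,d\mu+\tau^2\mu(Q).
\]
Thus $W_{i+1}\ge W_i-5\tau\delta-\tau^2\mu(Q)$, and there are at most $e^S/\tau$ such steps. Jensen's inequality and the bound $\mu\{a_*\le1\}\le e$ give
\[
W_0\ge\mu(Q)e^{-(1+\delta)t}-e.
\]
The last $W_i$ is at most the measure of the uncovered part of $Q$. The uncovered fraction of $Q$ is therefore at least
\[
e^{-t}-t\delta-te^{1-S}-5t\delta-e^S\tau\ \ge\ e^{-t}-\varepsilon,
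\]
which is \eqref{eq:main}. From here on, $s$, $s'$, and $\beta$ are fixed.

\smallskip
\emph{Step 3: Local convexity.}
The function $g(a):=\one\{a>s\}e^{-\beta\phi(a)}$ is nondecreasing and log-concave, and equals one for $a\ge2R$. For $h\ge0$, let $F^h(y):=\prod_kg(a_k(y)+h)$, so that $F^0=F$. Fix a threshold $\gamma\in[\delta,1)$, and consider the open sets
\[
\Omega^h:=\{F^h>\gamma\}.
\]
On $\Omega^0$ we have $a_*>1$ and $\Lambda\le\ln(1/\delta)$. Hence each $y\in\Omega^0$ has at most $C_0$ labels $k$ with $a_k(y)\le S$.

Call a point $y$ \emph{good} if $a_*(y)>1$ and, for every $k$ with $a_k(y)\le M$, the direction of $y-c_k$ lies in $\Theta_k$. Let $\Nb(y):=\{y'\mid d\,N(y'-y)<M/2\}$. Suppose that $y$ is good and $y_0,y_1\in\Nb(y)$, and write $y_\lambda:=(1-\lambda)y_0+\lambda y_1$ for $\lambda\in[0,1]$.

If $a_k(y)\le M$, then \eqref{eq:flat} and homogeneity show that $a_k$ is within $1/L$ of an affine function on $\Nb(y)$. Hence
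\begin{equation}\label{eq:affine}
\bigl|a_k(y_\lambda)-(1-\lambda)a_k(y_0)-\lambda a_k(y_1)\bigr|\le\eta.
\end{equation}
If $a_k(y)>M$, then $a_k>2R$ throughout $\Nb(y)$ by \eqref{eq:lip}, so the $k$th factor of $F^h$ equals one there. In both cases, the properties of $g$ apply factor by factor, and give $F^{h+\eta}(y_\lambda)\ge F^h(y_0)^{1-\lambda}F^h(y_1)^\lambda$. Therefore
\begin{equation}\label{eq:convex}
y_0,y_1\in\Omega^h\cap\Nb(y)\quad\Longrightarrow\quad y_\lambda\in\Omega^{h+\eta}.
\end{equation}

Define
\[
A:=\{(y,k)\in\Sigma\mid y\in\Omega^0,\ y\text{ is good}\},\qquad q:=|A|/\tau.
\]
By \eqref{eq:polar}, the points of $\Omega^0$ that are not good have $\mu$-measure at most $e^M/L$. Consequently,
\begin{equation}\label{eq:bad}
\frac1\tau\bigl|\{(y,k)\in\Sigma\mid y\in\Omega^0\}\bigr|\le q+\frac{C_0e^M}{L\tau}\le q+\delta.
\end{equation}
In Steps 4 and 5, we assume that $q\ge\delta$. Then $|A|\ge\delta\tau$.

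\smallskip
\emph{Step 4: A long excursion with small cost per unit length.}
Let $\Delta_k^\ell y:=c_k+e^{\ell/d}(y-c_k)$. This dilation adds $\ell$ to $a_k$ and has Jacobian $e^\ell$. For each $\ell\in\{\ell_0,\dots,\ell_I\}$, perform the following experiment.
\begin{itemize}
\item Draw $(\rv y,\rv k)$ uniformly from $A$, and set $\rv z:=\Delta_{\rv k}^\ell\rv y$.
\item Draw $\rv k'$ from the conditional law of $\rv k$ given $\rv z$, conditionally independently of $\rv k$.
\item Set $\rv y':=\Delta_{\rv k'}^{-\ell}\rv z$ and $\rv b:=a_{\rv k}(\rv y')$.
\end{itemize}
The pair $(\rv y',\rv k')$ is again uniform on $A$. Let $\rv\xi_0$ be the ray of $(\rv y,\rv k)$, and let $\rv\xi_1$ be the ray of $(\rv y',\rv k)$. Both rays carry the original label $\rv k$. The ray of a uniform element of $\Sigma$ has law $\pi$, and conditioning on $A$ multiplies probabilities by at most $1/q$. Thus
\begin{equation}\label{eq:kl0}
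D(\rv\xi_0\,\|\,\pi)\le\ln(1/q).
\end{equation}
We claim that, for at least one of the values of $\ell$,
\begin{equation}\label{eq:excursion}
\prob{\rv b<\ell/2}\le\zeta/3\qquad\text{and}\qquad D(\rv\xi_1\,\|\,\pi)\le\zeta\ell/R.
\end{equation}

By \eqref{eq:speed}, both $d\,N(\rv z-\rv y)$ and $d\,N(\rv z-\rv y')$ are at most $2\kappa\ell$. Also $a_{\rv k}(\rv z)\le S+\ell$, and $\|\rv z-c_k\|_{(k)}\ge1-2\kappa\ell/d$ for every $k$. Together with \eqref{eq:lip}, these facts give
\begin{equation}\label{eq:range}
1<\rv b\le4\kappa\ell,\qquad|a_*(\rv z)|\le4\kappa\ell,\qquad\rv z\in Q.
\end{equation}
Let $\nu_\ell(z)$ be the number of labels $k$ with $(\Delta_k^{-\ell}z,k)\in A$. The density of $\rv z$ is $e^{-\ell}\nu_\ell(z)/|A|$, and given $\rv z$, the label $\rv k$ is uniform on these $\nu_\ell(\rv z)$ labels. On its support, the triple $(\rv y',\rv k',\rv k)$ therefore has density
\begin{equation}\label{eq:triple}
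\frac1{|A|\,\nu_\ell(z)},\qquad\text{where }z=\Delta_{k'}^\ell y'.
\end{equation}

The formula for the density of $\rv z$ shows that $\prob{\nu_\ell(\rv z)<e^{3\ell/4}}\le\mu(Q)e^{-\ell/4}/|A|$. The triples with $(y',k')\in A$ and $a_k(y')<\ell/2$ have measure at most $C_0e^{\ell/2}$. Using \eqref{eq:triple}, we obtain
\[
\prob{\rv b<\ell/2}\le\frac{\mu(Q)+C_0}{|A|}\,e^{-\ell/4}.
\]
If $\ell_0$ is large enough, the first part of \eqref{eq:excursion} thus holds for every $\ell$.

For the second part, compare \eqref{eq:triple} with the following reference law. Draw a ray from $\pi$ and a level uniformly from $[0,4\kappa\ell]$, and let $(y',k)$ be the resulting pair. Then draw $k'$ uniformly from the at most $C_0$ labels with $(y',k')\in A$, choosing arbitrarily if there are none. By \eqref{eq:polar}, the reference density is at least $e^{-a_k(y')}/(4\kappa\ell C_0)$ on the support of \eqref{eq:triple}. Under the reference law, the ray of $(y',k)$ has law $\pi$. The data processing inequality gives
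\begin{equation}\label{eq:kl1}
D(\rv\xi_1\,\|\,\pi)\le\E\,\rv b-\E\ln\nu_\ell(\rv z)+\ln\frac{4\kappa\ell C_0}{|A|}.
\end{equation}
Next, \eqref{eq:range} and \eqref{eq:polar} give
\[
\E\,\frac{e^{\ell-a_*(\rv z)}}{\nu_\ell(\rv z)}\le\frac1{|A|}\sum_k\int_{|a_k|\le4\kappa\ell}e^{-a_k}\,d\mu=\frac{8\kappa\ell}{|A|}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:count}
\E\ln\nu_\ell(\rv z)\ge\ell-\E\,a_*(\rv z)-\ln\frac{8\kappa\ell}{|A|}.
\end{equation}

We now relate consecutive values of $\ell$. Let $\bar b_i\in[0,4\kappa]$ be the value of $\E\,\rv b/\ell$ in the experiment with $\ell=\ell_i$. Run that experiment for some $i<I$, and set $\rv z^+:=\Delta_{\rv k'}^{\ell^2}\rv y'$. Because $(\rv y',\rv k')$ is uniform on $A$, the point $\rv z^+$ has the law of $\rv z$ in the experiment for $\ell_{i+1}=\ell^2$.

The point $\rv y'$ is good, and $\rv z^+\in\Nb(\rv y')$ by \eqref{eq:speed}. Moreover, $\rv z=(1-\lambda)\rv y'+\lambda\rv z^+$, where
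\[
\frac1\lambda=\frac{e^{\ell^2/d}-1}{e^{\ell/d}-1}\in\bigl[\ell,\ \ell e^{\ell^2/d}\bigr].
\]
Applying \eqref{eq:affine} to the label $\rv k$ yields
\[
a_*(\rv z^+)\le a_{\rv k}(\rv z^+)\le\rv b+\frac{S+\ell+1-\rv b}{\lambda}\le4\kappa\ell+1+\ell\,(S+\ell+1-\rv b).
\]
The last inequality uses $|S+\ell+1-\rv b|\le4\kappa\ell$ and $d\ge8\kappa\ell^4$. Substitute this bound into \eqref{eq:count}, and then into \eqref{eq:kl1}, both taken at $\ell_{i+1}$. We find that the experiment for $\ell_{i+1}$ satisfies
\[
\frac{D(\rv\xi_1\,\|\,\pi)}{\ell_{i+1}}\le\bar b_{i+1}-\bar b_i+\frac{4\kappa+S+2}{\ell_i}+\frac1{\ell_{i+1}}\ln\frac{32\kappa^2\ell_{i+1}^2C_0}{(\delta\tau)^2}.
\]
Take $\ell_0$ so large that the last two terms sum to at most $\zeta/(2R)$ for every $i$, and that $2e^{-\ell_0}\le\zeta/3$. The differences $\bar b_{i+1}-\bar b_i$ telescope. One of them is therefore at most $4\kappa/I\le\zeta/(2R)$. This proves \eqref{eq:excursion}, and we fix such a value of $\ell$.

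\smallskip
\emph{Step 5: Shortening the excursion.}
Call a ray \emph{regular} if there is a good point $y$ such that $\Nb(y)$ contains all points of the ray with levels in $[1,R]$. Let $E_j$ be the set of regular rays that meet $\Omega^\eta$ at some level in the window $[\sigma^j,\sigma^{j+1})$. It is an open set of rays. We claim that
\begin{equation}\label{eq:window}
\pi(E_j)\ge q-\delta\qquad\text{for }j_0\le j<n.
\end{equation}

We use the following form of displacement convexity. The Euclidean case is due to McCann \cite{mccann}. The case of normed spaces is due to Cordero-Erausquin, Sturm, and Villani (see the concluding chapter of \cite{villani}), and is also contained in Ohta's theorem on Finsler manifolds \cite{ohta}.

\begin{thm}\label{thm:displacement}
Let $N'$ be a norm on $\R^d$ whose square is smooth with positive definite Hessian away from the origin. Any two compactly supported densities with finite differential entropy $\mathsf h$ have a coupling $(\rv v_0,\rv v_1)$ that minimizes $\E N'(\rv v_0-\rv v_1)^2$ and satisfies
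\[
\mathsf h\bigl((1-\lambda)\rv v_0+\lambda\rv v_1\bigr)\ge(1-\lambda)\mathsf h(\rv v_0)+\lambda\mathsf h(\rv v_1)\qquad\text{for all }\lambda\in[0,1].
\]
\end{thm}

Write $\rv y_0:=\rv y$, $\rv y_1:=\rv y'$, and $\rv\xi_i=(\rv k,\rv\theta_i)$ for $i=0,1$. Both points are good, and their levels with respect to $\rv k$ are at most $M$. Hence $\rv\theta_0,\rv\theta_1\in\Theta_{\rv k}$. Apply \eqref{eq:speed} along the path through $c_{\rv k}+\rv\theta_0$, $\rv y_0$, $\rv z$, $\rv y_1$, and $c_{\rv k}+\rv\theta_1$. This gives
\[
d\,N(\rv\theta_0-\rv\theta_1)\le2\kappa(S+2\ell+4\kappa\ell)\le14\kappa^2\ell.
\]
Let $\rv x_0=\rv x_1$ be an independent standard exponential variable, and put $\rv v_i:=e^{-\rv x_i/d}\rv\theta_i$. Let $\bar\pi$ be the law of a label $k$ drawn as in $\pi$, together with a uniform point of $B_k$. By \eqref{eq:polar},
\[
D\bigl((\rv k,\rv v_i)\,\|\,\bar\pi\bigr)=D(\rv\xi_i\,\|\,\pi)<\infty.
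\]

Choose a norm $N'$ as in Theorem \ref{thm:displacement} with $N\le N'\le2N$. Conditionally on each value of $\rv k$, replace the coupling of $\rv v_0$ and $\rv v_1$ by the one given in that theorem. Then redraw $(\rv y_i,\rv x_i)$ from its original conditional law given $(\rv k,\rv v_i)$. We keep the same symbols, including $\rv b=a_{\rv k}(\rv y_1)$. For each $i$, the law of $(\rv k,\rv v_i,\rv y_i,\rv x_i)$ is unchanged. By optimality of the new coupling,
\begin{equation}\label{eq:cost}
\E\bigl(d\,N(\rv v_0-\rv v_1)\bigr)^2\le(28\kappa^2\ell)^2.
\end{equation}

Fix $j$, and set $\lambda:=3\sigma^j/\ell$, so that $\lambda<R/\ell\le1$. The point $\rv v_\lambda:=(1-\lambda)\rv v_0+\lambda\rv v_1$ lies in $B_{\rv k}$. Let $\rv\xi_\lambda$ be the ray with label $\rv k$ in the direction of $\rv v_\lambda$. Relative entropy with respect to the uniform law on $B_k$ equals $\ln\vol(B_k)-\mathsf h$. Data processing, the chain rule, and Theorem \ref{thm:displacement} therefore give
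\begin{equation}\label{eq:klmid}
D(\rv\xi_\lambda\,\|\,\pi)\le D\bigl((\rv k,\rv v_\lambda)\,\|\,\bar\pi\bigr)\le(1-\lambda)D(\rv\xi_0\,\|\,\pi)+\lambda D(\rv\xi_1\,\|\,\pi)\le\ln(1/q)+\zeta.
\end{equation}
The last inequality follows from \eqref{eq:kl0} and \eqref{eq:excursion}.

Consider the event
\[
\rv b\ge\ell/2,\qquad\max\{\rv x_0,\rv x_1\}\le\ell,\qquad d\,N(\rv v_0-\rv v_1)\le M/8.
\]
Each of the three conditions fails with probability at most $\zeta/3$, by \eqref{eq:excursion}, the choice of $\ell_0$, and \eqref{eq:cost}, respectively. We show that $\rv\xi_\lambda\in E_j$ on this event. First, \eqref{eq:speed} gives
\[
d\,N(\rv y_0-\rv y_1)\le M/8+2\kappa(S+\ell)+2\kappa(4\kappa\ell+\ell)\le M/4.
\]
Next, $\rv v_i$ is a multiple of $\rv y_i-c_{\rv k}$, with a factor in $[e^{-M/d},1]$. The ray $\rv\xi_\lambda$ therefore passes through a point
\[
\tilde{\rv y}=(1-\rv\lambda')\rv y_0+\rv\lambda'\rv y_1,\qquad0.9\lambda\le\rv\lambda'\le1.1\lambda,
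\]
of the segment joining $\rv y_0$ and $\rv y_1$. Both endpoints lie in $\Omega^0\cap\Nb(\rv y_0)$, so $\tilde{\rv y}\in\Omega^\eta$ by \eqref{eq:convex}. By \eqref{eq:affine}, the level of this point satisfies
\[
\sigma^j\le1.35\,\sigma^j-\eta\le a_{\rv k}(\tilde{\rv y})\le S+13.2\,\kappa\sigma^j+\eta<\sigma^{j+1}.
\]
It remains to check regularity. We have $N(\tilde{\rv y}-c_{\rv k})\le2\kappa$ and $\|\tilde{\rv y}-c_{\rv k}\|_{(\rv k)}\ge1$, so the direction of $\rv\xi_\lambda$ has $N$-norm at most $2\kappa$. The points of this ray with levels in $[1,R]$ are thus within $N$-distance $4\kappa R/d<M/(4d)$ of $\tilde{\rv y}$. They all lie in $\Nb(\rv y_0)$.

Hence $\prob{\rv\xi_\lambda\in E_j}\ge1-\zeta$. Combining this with \eqref{eq:klmid} and \eqref{eq:fano} proves \eqref{eq:window}.

\smallskip
\emph{Step 6: Proof of \eqref{eq:shell}.}
Suppose that a ray belongs to $E_{j_1}$ and $E_{j_2}$, where $j_1<j_2$. By \eqref{eq:convex}, it lies in $\Omega^{2\eta}$ throughout every window with index strictly between $j_1$ and $j_2$. Every ray $\xi$ therefore lies in $\Omega^{2\eta}$ throughout at least $\sum_j\one\{\xi\in E_j\}-2$ windows.

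Let $\Lambda_0:=\sum_k\phi(a_k)\one\{a_k\le R\}$, so that $\Lambda_0\le\Lambda$. By \eqref{eq:polar} and \eqref{eq:window},
\[
\int_{\Omega^{2\eta}}\Lambda_0\,d\mu\ge\frac{(n-j_0)(q-\delta)-2}{n}\ge q-2\delta.
\]
The lower bound $q-2\delta$ holds trivially if $q<\delta$. Together with \eqref{eq:bad}, it gives
\[
\frac1\tau\int_\Sigma\one\{F>\gamma\}\le\int\Lambda_0\,\one\{F^{2\eta}>\gamma\}\,d\mu+3\delta
\]
for every $\gamma\in[\delta,1)$. For $\gamma<\delta$, the left side is at most one. Integrating over $\gamma\in(0,1)$, we obtain
\begin{equation}\label{eq:almost}
\frac1\tau\int_\Sigma F\le\int\Lambda_0F^{2\eta}\,d\mu+4\delta.
\end{equation}

Finally, we remove the shift by $2\eta$. For $a\in[1,R]$, we have $\phi(a+2\eta)\ge\phi(a)/2$. It follows that $\Lambda_0F^{2\eta}\le\Lambda_0e^{-\Lambda_0/2}\le1$. Wherever $F^{2\eta}>0$, the Lipschitz property of $\phi$ gives
\[
1-\frac F{F^{2\eta}}\le\sum_k\Bigl(1-\frac{g(a_k)}{g(a_k+2\eta)}\Bigr)\le\sum_k\Bigl(\one\{s-2\eta<a_k\le s\}+2\eta\beta\,\one\{a_k\le2R\}\Bigr).
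\]
By \eqref{eq:polar}, we conclude that
\[
\int\Lambda_0\,(F^{2\eta}-F)\,d\mu\le2\eta e^S+2\eta e^{S+2R}\le\delta.
\]
Inequality \eqref{eq:shell} now follows from \eqref{eq:almost}.
\end{proof}

Theorem \ref{thm:main} determines the limit of the partial covering function $\vartheta$.

\begin{cor}\label{cor:covering}
Along any asymptotically flat sequence of norms,
\[
\sup_{t>0}\bigl|\vartheta(t)-(1-e^{-t})\bigr|\to0.
\]
This holds, in particular, if $d\to\infty$ and $d\rho(1/d)\to0$. For $p$-norms with $p=p(d)\in[1,\infty]$ and any fixed $t>0$, we have $\vartheta(t)\to1-e^{-t}$ as $d\to\infty$ if and only if $p/d\to0$.
\end{cor}

\begin{proof}
Given a periodic arrangement, let $Q$ be a large cube. Apply Theorem \ref{thm:main} to the balls whose doubles lie in $Q$. The remaining balls cover a vanishing fraction of $Q$ as the cube grows. Hence $\vartheta(t)\le1-e^{-t}+\varepsilon$ for every $(L(\varepsilon,2),2)$-flat norm. The claims now follow from \eqref{eq:lower} and Propositions \ref{prop:flat} and \ref{prop:packing}. The last of these is applied along a subsequence on which $d/p$ is bounded.
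\end{proof}

We next pass from uniform distributions to arbitrary densities. The following bound holds for every choice of centers, including those that use full knowledge of $f$.

\begin{cor}\label{cor:tradeoff}
Let $\varepsilon\in(0,1)$, and let the norm be $(L(\varepsilon,2),2)$-flat relative to some norm. For every probability density $f$, every set $\U$ of the form \eqref{eq:union} satisfies
\[
\vol(\U)\ge\Phi_f\Bigl(\int_\U f-2\varepsilon-\omega_f(3dr/\varepsilon),\ \ m\vol(rB)\Bigr).
\]
\end{cor}

\begin{proof}
Let $r_0:=3dr/\varepsilon$. Let $h(z)$ be the fraction of $z+r_0B$ that lies in $\U$. By Fubini's theorem,
\[
\int h=\vol(\U)\qquad\text{and}\qquad\int fh\ge\int_\U f-\omega_f(r_0).
\]
Let $m(z)$ be the number of centers in $z+(r_0+r)B$, and put $t(z):=m(z)\vol(rB)/\vol((r_0+3r)B)$. Then $\int t\le m\vol(rB)$. Apply Theorem \ref{thm:main} to these $m(z)$ balls, with $Q=z+(r_0+3r)B$. Since $(1+3r/r_0)^d\le e^\varepsilon$, we obtain $e^{-\varepsilon}h\le1-e^{-t}+\varepsilon$. As $h\le1$, this implies $h\le1-e^{-t}+2\varepsilon$.

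The function $w:=\min\{t,-\ln(1-h)\}$ thus satisfies $\int w\le m\vol(rB)$ and $h-2\varepsilon\le1-e^{-w}\le h$. It is feasible in \eqref{eq:phi} for the stated mass and budget, with objective value at most $\vol(\U)$.
\end{proof}

If $m\to\infty$ with budget at most $V$, then $r\to0$. Any sets of mass at least $\alpha$ then eventually have volume at least $\Phi_f(\alpha-3\varepsilon,V)$. By Proposition \ref{prop:random}, random centers approach volume $\Phi_f(\alpha,V)$ with limiting mass at least $\alpha$, whenever that volume is finite.

The latter performance can also be reached from data. For this we use \cite[Corollary~1]{ab}, which applies whenever $\rv u$ has a density. Given the centers, a tolerance $\gamma/2<1-\alpha$, and $O(\gamma^{-2}\ln(1/\delta))$ independent training points, it selects a radius for which the mass of \eqref{eq:union} lies in $[\alpha,\alpha+\gamma/2]$ with probability at least $1-\delta$.

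\begin{cor}\label{cor:data}
Fix a norm and parameters $\alpha,\gamma,\delta\in(0,1)$ with $\Phi_f(\alpha+3\gamma,V)<\infty$. Let $\hat f$ be a density with $\int|\hat f-f|\le\gamma$. Let $\hat w$ be feasible and within $\gamma$ of optimal in the problem defining $\Phi_{\hat f}(\alpha+2\gamma,V)$. Draw $m$ i.i.d.\ centers with density proportional to $\hat w$, and select the radius as above. With probability at least $1-\delta-o(1)$ as $m\to\infty$, the resulting set has mass at least $\alpha$, budget at most $V$, and volume at most $\Phi_f(\alpha+3\gamma,V)+2\gamma$.
\end{cor}

\begin{proof}
Exchanging $f$ and $\hat f$ changes the mass in \eqref{eq:phi} by at most $\gamma$. Hence
\[
\int f\,(1-e^{-\hat w})\ge\alpha+\gamma\qquad\text{and}\qquad\int(1-e^{-\hat w})\le\Phi_f(\alpha+3\gamma,V)+\gamma.
\]
Apply Proposition \ref{prop:random} to $\hat w$. With probability tending to one, the union of radius $r_m$ has mass greater than $\alpha+\gamma/2$ and obeys the stated bounds on budget and volume. If the calibration also succeeds, the selected radius is smaller than $r_m$, so both bounds persist.
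\end{proof}

Kernel estimates are consistent in $L^1$ for every density \cite{dg}. A suitable $\hat f$ can therefore be obtained, with high probability, from a sufficiently large independent sample.

\section{Examples}\label{sec:examples}

Both examples concern asymptotically flat norms, with limits taken first as $m\to\infty$ and then as $d\to\infty$. The densities take finitely many values. This matters because Corollary \ref{cor:tradeoff} allows a small additive error in the mass. If $\ln f(\rv u)$ is widely spread, such an error can correspond to a large factor in the budget.

\subsection{The Number of Balls for a Uniform Distribution}

Let $\rv u$ be uniform on a set of unit volume. By Jensen's inequality, problem \eqref{eq:phi} is feasible exactly when $V\ge\ln(1/(1-\alpha))$. The least number of balls of radius $r$ that capture mass $\alpha$ is therefore
\[
m=(1+o(1))\,\frac{\ln(1/(1-\alpha))}{\vol(rB)}.
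\]
Counting volumes gives only $m\ge\alpha/\vol(rB)$. The true requirement is about $2.56$ times larger for $\alpha=0.9$, and about $4.65$ times larger for $\alpha=0.99$. The estimator of \cite{ab} attains it without modification.

\subsection{Trading the Number of Balls against Volume}

Let $f$ equal $3/4$ on one set of unit volume and $1/4$ on another, and let $\alpha=0.7$. By \eqref{eq:water}, the least budget is $\ln(25/3)\approx2.120$. It is attained when $w$ takes the values $\ln5$ and $\ln(5/3)$, and the resulting volume is $1.2$. Centers drawn from $f$ need a budget of about $2.121$, but their union has limiting volume about $1.21$.

The least volume of any set of mass $0.7$ is $14/15\approx0.93$. Random centers attain it if they are drawn only from the first set, with budget $\ln15\approx2.708$. Thus, at the same radius, about $28\%$ more balls remove all of the excess volume. By Corollary \ref{cor:tradeoff}, no placement of the centers does so with an asymptotically smaller budget.

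\section{Conclusion}\label{sec:conclusion}

In high-dimensional norms that are smooth at the scale $1/d$, no arrangement of equal balls covers appreciably more of space than a random arrangement of the same density. For $p$-norms, this is true exactly when $p=o(d)$. When an uncertainty set consists of many small balls in such a norm, designing its centers reduces, up to a vanishing error in mass, to choosing a sampling density through a convex program.

Three questions remain open. Our bound on the dimension needed for a given accuracy is very large, and we do not know the true rate. We have shown that flatness is necessary only among $p$-norms, and it would be useful to understand budgeted sets, which are intersections of a ball with a cube. Finally, the best tradeoff for a small number of large balls is not determined by our results.

\end{document}
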